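# The cost of not solving the model: a sharp smoothness threshold for the all-at-once Gauss-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The all-at-once iteratively regularized Gauss-Newton method solves only linearized models. We determine how much it inherits from nonlinearity conditions on the reduced forward operator. We work in Hilbert spaces with Lipschitz derivatives, a well-posed model and a small source element. Only the parameter is penalized, and the regularization parameters decrease with bounded ratios.

For source exponents $1/4\le\mu\le1/2$, a reduced tangential cone condition with small constant gives the optimal rate in $O(\log(1/\delta))$ steps, where $\delta$ is the noise level. For $\mu<1/4$, geometrically decreasing parameters can make the iterates blow up, even if the reduced operator is linear and injective. Under a Lipschitz form of adjoint range invariance and an additional smoothness condition, we characterize the parameter sequences that guarantee local convergence. In this class the worst-case number of steps is of exact order $\delta^{-(1-4\mu)/(1+2\mu)}$ for $0<\mu<1/4$. Each additional Newton correction of the state per step halves the threshold.

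## 1 Introduction

We wish to recover a parameter $x$ from a model for a state $u$ and observations of that state,
$$A(x,u)=0,\qquad C(u)=y. \tag{1}$$
The operators $A:X\times V\to W^*$ and $C:V\to Y$ act between real Hilbert spaces and are defined near a solution $z^\dagger=(x^\dagger,u^\dagger)$. The data satisfy $\|y^\delta-y\|\le\delta$. If the model determines the state as $u=S(x)$, then (1) reduces to $F(x)=y$ with $F=C\circ S$.

The iteratively regularized Gauss-Newton method (IRGNM) [1] applied to $F$ requires a nonlinear model solve in every step. The all-at-once version studied by Kaltenbacher [7] and by Kaltenbacher, Kirchner and Vexler [11] avoids this. Given $z_k=(x_k,u_k)$, it computes $(x_{k+1},\hat u_{k+1})$ by minimizing
$$\rho\|A(z_k)+A'(z_k)(z-z_k)\|^2+\|C(u_k)+C'(u_k)(u-u_k)-y^\delta\|^2+\alpha_k\|x-x_0\|^2 \tag{2}$$
over $z=(x,u)$. Here $\rho\in(0,\infty]$ is fixed. The value $\rho=\infty$ means that the linearized model is a constraint, which is the exact penalty version in [7, 11].

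Those papers set $u_{k+1}=\hat u_{k+1}$. More generally, we obtain $u_{k+1}$ from $\hat u_{k+1}$ by a fixed number $j\ge0$ of Newton steps for $A(x_{k+1},\cdot)=0$. For given $\alpha_0>0$ and $C_\alpha>1$, we call $(\alpha_k)$ *admissible* if it obeys the a priori conditions of [7],
$$\alpha_k\to0,\qquad 1\le\alpha_k/\alpha_{k+1}\le C_\alpha .$$

### 1.1 An example

A standard hypothesis for the IRGNM is the tangential cone condition
$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le c_{tc}\|F(x)-F(\tilde x)\|. \tag{3}$$
The analysis in [7, 11] imposes its analogue on the system $(A,C)$. This can be much more restrictive.

**Example 1.** Consider the diffusion problem of [7, Section 6.1] on $(0,1)$, in the form
$$A(x,u)=-\big((1+x)(1+u')\big)',\qquad C(u)=u,$$
with $X=\{x\in H^1:x(0)=0\}$, $V=\{u\in H^2:u'(0)=u(1)=0\}$ and $W^*=Y=L^2$. Then $F(x)(t)=\int_t^1x/(1+x)$, which satisfies (3) locally (Remark 1 below).

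Now take $x=\varrho n^{-1}\sin(n\pi t)$ and $u=S(x)$, a point at distance $O(\varrho)$ from the origin. The Taylor remainder of $A$ at the origin is $-(xu')'$, whose norm is of exact order $n^{-1}$. But $A(x,u)=0$ and $\|C(u)\|=O(n^{-2})$. So the cone condition for $(A,C)$ fails, with every constant, on every ball around the origin.

### 1.2 Motivation and main results

The comparison of nonlinearity and source conditions for the two formulations is left open in [7]. We ask whether the all-at-once method works as soon as the *reduced* operator satisfies the usual cone type conditions. The answer depends on the exponent $\mu$ in a Hölder source condition for $T=F'(x^\dagger)$, such as $x^\dagger-x_0\in\mathcal R((T^*T)^\mu)$. Put
$$p=2^{j+1},\qquad \mu_j=\frac1{2p},\qquad \gamma=\frac{1-2p\mu}{2(p-1)},\qquad \theta_k=1-\frac{\alpha_{k+1}}{\alpha_k}.$$
For the original method, $j=0$, we have $\mu_0=\frac14$ and $\gamma=\frac12-2\mu$. We assume a well-posed model with Lipschitz derivatives and a small source element (Assumptions 1 and 2), and prove the following.

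* If $\mu_j\le\mu\le\frac12$ and $F$ satisfies (3) with small $c_{tc}$, every admissible sequence gives the optimal rate $\delta^{2\mu/(1+2\mu)}$ (Proposition 1).
* Let $0\le\mu<\mu_j$ and strengthen (3) to Assumption 3. Then local convergence holds for all such problems if and only if $\theta_k=O(\alpha_k^\gamma)$. For any other admissible sequence, the iterates can blow up with exact data and a linear, compact, injective $F$ (Propositions 1 and 2).
* For $0<\mu<\mu_j$, the worst-case number of steps needed for the optimal rate in this class, minimized over admissible sequences, is of exact order $\delta^{-2\gamma/(1+2\mu)}$ (Propositions 1 and 3).

The reduced IRGNM has no such threshold. Under (3) it converges in $O(\log(1/\delta))$ steps [13] and attains optimal rates [6, 10]. We follow the variational technique of these papers in Lemma 1.

For the all-at-once method, the earlier results known to us are of two kinds. Some require structural conditions on the whole system [7, 11], verified for parabolic problems in [12]. Others require at least the benchmark smoothness $\mu=\frac12$, where a Lipschitz derivative suffices [2, 7].

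Variational source conditions are known to be equivalent in the two formulations [9]. Range invariance of the derivative, a different hypothesis from (3), is formally equivalent in both [8]. Related methods with inexact models are the SQP method of [4], the IRGNM with perturbed operator under a benchmark source condition [17], and the gradient methods of [3, 15]. We know of no earlier threshold or complexity lower bound for (2).

Section 2 contains the convergence results and Section 3 the lower bounds. Section 4 treats analytic models and the residual based parameter choice of [7].

**Notation.** We write $e_k=x_k-x^\dagger$ and $h_k=x_{k+1}-x_k$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $\rho,j,\mu,\alpha_0,C_\alpha$ and on the constants $L,R,\Theta,\epsilon_0$ introduced below. They do not depend on $k$, $\delta$, $\epsilon$ or the particular admissible sequence.

## 2 The all-at-once IRGNM under reduced conditions

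### 2.1 Assumptions and well-definedness

**Assumption 1.** On the ball of radius $R$ around $z^\dagger$, the operators $A$ and $C$ are Fréchet differentiable and $A_u$ is boundedly invertible. The norms of $A'$, $C'$, $A_u^{-1}$ and the Lipschitz constants of $A'$, $C'$ are at most $L$.

By the implicit function theorem, $S$ exists and has a Lipschitz derivative on a ball $\mathcal B$ around $x^\dagger$ whose radius depends only on $L$ and $R$. We choose $\mathcal B$ so that $\|(x,S(x))-z^\dagger\|\le R/2$ on it. Define
$$B(\alpha)=\|\sqrt\alpha\,(T^*T+\alpha)^{-1/2}(x^\dagger-x_0)\|,\qquad |h|_k=\big(\|h\|^2+\|Th\|^2/\alpha_k\big)^{1/2},$$
so that $|\langle x^\dagger-x_0,h\rangle|\le B(\alpha_k)|h|_k$.

**Assumption 2.** For some $\mu\in[0,\frac12]$ and $\epsilon>0$,
$$\|z_0-z^\dagger\|\le\epsilon,\qquad x^\dagger-x_0\perp\mathcal N(T),\qquad B(\alpha)\le\epsilon\alpha^\mu\quad(\alpha>0).$$

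The last two conditions hold if $x^\dagger-x_0\in\mathcal R((T^*T)^\mu)$, $\mu>0$, with a source element of norm at most $\epsilon$. For $\mu=0$ no smoothness is required. In all cases $B(\alpha)\to0$ as $\alpha\to0$.

To eliminate the state from (2), define the following functions of $z=(x,u)$:
$$P=C'(u)A_u^{-1},\quad G=C(u)-PA,\quad J=-PA_x,\quad M=(I+\rho^{-1}PP^*)^{-1},\quad \Pi=\rho^{-1}A_u^{-1}P^*M.$$
They are bounded and Lipschitz, $M$ is uniformly positive definite, and $M\le I$. A subscript $k$ denotes evaluation at $z_k$. Note that $J(x,S(x))=F'(x)$.

**Assumption 3** (used only for $\mu<\mu_j$). For $x,\tilde x\in\mathcal B$, $h\in X$ and $\|d\|\le R/2$:

(a) $\|(F'(x)-F'(\tilde x))h\|\le L\|x-\tilde x\|\,\|Th\|$;

(b) the operator $E(x,d)=J(x,S(x)+d)-F'(x)$ satisfies $\|E(x,d)-E(\tilde x,d)\|\le L\|x-\tilde x\|\,\|d\|$.

**Remark 1.** Part (a) is a Lipschitz form of the adjoint range invariance of [5]. Integrating along segments gives (3) with $c_{tc}=L\varrho/(1-L\varrho)$ on a ball of small radius $\varrho$. Part (b) is only a smoothness requirement. It holds for some $L$ if $A$ and $C$ have Lipschitz second derivatives, because $E(x,d)=\int_0^1J_u(x,S(x)+td)d\,dt$.

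Example 1 satisfies both parts whenever $1+x^\dagger>0$. Indeed $A$ is quadratic, and with $\psi=(1+x^\dagger)^2\big((1+x)^{-2}-(1+\tilde x)^{-2}\big)$, integration by parts gives
$$(F'(x)-F'(\tilde x))h=\psi\,Th+\int_\cdot^1\psi'\,Th.$$

In (2), replace the unknown $u$ by the linearized model residual $w^*$. With $\ell=G_k+J_k(x-x_k)-y^\delta$, the first two terms become $\rho\|w^*\|^2+\|\ell+P_kw^*\|^2$. Their minimum over $w^*$ is $\langle M_k\ell,\ell\rangle$, attained at $w^*=-\rho^{-1}P_k^*M_k\ell$. Hence (2) has a unique minimizer, and $x_{k+1}$ minimizes $\langle M_k\ell,\ell\rangle+\alpha_k\|x-x_0\|^2$. That is,
$$J_k^*M_k\ell_k+\alpha_k(x_{k+1}-x_0)=0,\qquad \ell_k=G_k+J_kh_k-y^\delta. \tag{4}$$

Let $d_k=u_k-S(x_k)$ and $\hat d_k=\hat u_k-S(x_k)$ be the state defects. Taylor's formula gives $\|u-A_u(z)^{-1}A(z)-S(x)\|\lesssim\|u-S(x)\|^2$. Consequently, near $z^\dagger$,
$$\|G_k-F(x_k)\|\lesssim\|d_k\|^2,\qquad \|J_k-F'(x_k)\|\lesssim\|d_k\|,\qquad \|d_{k+1}\|\lesssim\|\hat d_{k+1}\|^{p/2}. \tag{5}$$
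Moreover, $\hat u_{k+1}=u_k-A_u(z_k)^{-1}(A(z_k)+A_x(z_k)h_k)-\Pi_k\ell_k$. Comparing this with $S(x_k)+S'(x_k)h_k$ yields
$$\|\hat d_{k+1}+\Pi_k\ell_k\|\lesssim\|d_k\|^2+\|h_k\|^2. \tag{6}$$

### 2.2 Convergence and convergence rates

Put $\eta_k=\epsilon\alpha_k^\mu$ and $k_*=\min\{k:\sqrt{\alpha_k}\,\eta_k<\delta\}$, with $k_*=\infty$ for $\delta=0$.

**Lemma 1.** *There are constants $K,c_1,\bar c>0$ with the following property. Let Assumptions 1 and 2 hold with $\epsilon$ sufficiently small, and let (3) hold on $\mathcal B$ with $c_{tc}\le\bar c$. Then*
$$|e_k|_k\le K\eta_k,\qquad \|d_k\|\le\sqrt{\epsilon\alpha_k} \tag{7}$$
*holds for $k=0$. If it holds for some $k<k_*$, then $|e_{k+1}|_{k+1}\le K\eta_{k+1}$ and*
$$|e_{k+1}|_{k+1}\le\frac{|e_k|_k}{2C_\alpha}+c_1\Big(B(\alpha_k)+\frac\delta{\sqrt{\alpha_k}}+\epsilon\sqrt{\alpha_k}\Big), \tag{8}$$
$$\|\ell_k\|\lesssim\sqrt{\alpha_k}\,\eta_k,\qquad \|d_{k+1}\|\lesssim(\epsilon\sqrt{\alpha_k})^{p/2}+\|h_k\|^p. \tag{9}$$

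*Proof.* Until $K$ is fixed, the hidden constants are independent of it. Let $\kappa=c_{tc}+\sqrt\epsilon$, with $c_{tc}\le\frac12$. By (3), $\|F(x)-y\|\le2\|T(x-x^\dagger)\|$ on $\mathcal B$.

Write $\ell_k=J_ke_{k+1}+g_k$, where $g_k=G_k-J_ke_k-y^\delta$. From (3), (5) and (7),
$$\|g_k\|/\sqrt{\alpha_k}\lesssim\delta/\sqrt{\alpha_k}+\epsilon\sqrt{\alpha_k}+\kappa|e_k|_k.$$
Comparing the minimizer with $x^\dagger$ gives $\|x_{k+1}-x_0\|\le\|g_k\|/\sqrt{\alpha_k}+\epsilon$. Thus $x_{k+1}\in\mathcal B$ when $(1+K)\epsilon$ is small.

Apply (3) to the pairs $(x_{k+1},x_k)$, $(x^\dagger,x_k)$ and $(x_{k+1},x^\dagger)$. This gives
$$\|(F'(x_k)-T)e_{k+1}\|\le4c_{tc}(\|Te_k\|+\|Te_{k+1}\|).$$
Together with (5), it shows that $\Gamma=(\|e_{k+1}\|^2+\|J_ke_{k+1}\|^2/\alpha_k)^{1/2}$ satisfies
$$\big|\Gamma-|e_{k+1}|_k\big|\lesssim\kappa(|e_k|_k+|e_{k+1}|_k).$$
Testing (4) with $e_{k+1}$ gives $\Gamma^2\lesssim\Gamma\|g_k\|/\sqrt{\alpha_k}+B(\alpha_k)|e_{k+1}|_k$. For small $\kappa$, Young's inequality then yields
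$$|e_{k+1}|_k\lesssim\kappa|e_k|_k+B(\alpha_k)+\delta/\sqrt{\alpha_k}+\epsilon\sqrt{\alpha_k}.$$
Since $|\cdot|_{k+1}\le\sqrt{C_\alpha}\,|\cdot|_k$, this proves (8) for small $\kappa$.

The bracket in (8) is $\lesssim\eta_k$, and $\eta_k\le C_\alpha\eta_{k+1}$. Also $|e_0|_0+\|d_0\|\lesssim\epsilon$. Choosing first $K$ large and then $\epsilon$ small gives (7) for $k=0$ and $|e_{k+1}|_{k+1}\le K\eta_{k+1}$.

The bounds for $\Gamma$ and $g_k$ give the first part of (9). By (6), $\|\hat d_{k+1}\|\lesssim\epsilon\sqrt{\alpha_k}+\|h_k\|^2$. So the Newton corrections are well defined, and (5) gives the second part. ∎

It remains to control the step length in (9).

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $(\alpha_k)$ be admissible. Suppose that either*

*(i) $\mu\ge\mu_j$, and (3) holds on $\mathcal B$ with $c_{tc}\le\bar c$; or*

*(ii) $\mu<\mu_j$, Assumption 3 holds, and $\theta_k\le\Theta\alpha_k^\gamma$ for all $k$ and some $\Theta>0$.*

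*Let $\epsilon$ be sufficiently small, depending only on $L,R,\rho,j,\mu,\alpha_0,C_\alpha,\Theta$. Then the iterates are well defined up to $k_*$ and satisfy $\|x_k-x^\dagger\|\le K\epsilon\alpha_k^\mu$. For exact data, $x_k\to x^\dagger$. For $\mu>0$ and $\delta>0$,*
$$\|x_{k_*}-x^\dagger\|\le K\epsilon^{1/(1+2\mu)}\delta^{2\mu/(1+2\mu)}. \tag{10}$$
*For $\mu=0$, we have $x_{k(\delta)}\to x^\dagger$ as $\delta\to0$ whenever $k(\delta)\to\infty$ and $\delta^2/\alpha_{k(\delta)}\to0$.*

*Proof.* It suffices to prove (7) up to $k_*$. The bound (10) then follows from the definition of $k_*$, and the convergence statements follow by iterating (8).

In case (i), Lemma 1 gives $\|h_k\|^p\lesssim\eta_k^p\lesssim\epsilon\sqrt{\alpha_k}$. By (9), $\|d_{k+1}\|\lesssim\epsilon\sqrt{\alpha_{k+1}}$, which closes the induction for small $\epsilon$.

In case (ii), Remark 1 makes Lemma 1 applicable after shrinking $\mathcal B$. Put $\lambda=\mu+\gamma$. Then
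$$\gamma\le\lambda\le\tfrac12,\qquad p\lambda=\tfrac12+\gamma.$$
For $k\ge1$ we add to the induction hypothesis the bounds
$$|h_{k-1}|_{k-1}\le K'\epsilon\alpha_{k-1}^\lambda,\qquad \|d_k-d_{k-1}\|\le\alpha_k^{1/2+\gamma}. \tag{11}$$
Lemma 1 gives $|h_0|_0+\|d_0\|+\|d_1\|\lesssim\epsilon$. So (7) and (11) hold for $k=1$ if $K'$ is large and $\epsilon$ is small.

Suppose they hold up to some $k<k_*$. Until $K'$ is fixed, the hidden constants are independent of it. Write
$$\ell_k-\ell_{k-1}=J_kh_k+\Delta_k,\qquad \Delta_k=G_k-G_{k-1}-J_{k-1}h_{k-1}.$$
By (7), $\|h_{k-1}\|\lesssim\epsilon$. Assumption 3, (5), (7) and the second part of (11) give, for all $h\in X$,
$$\begin{aligned}
\|\Delta_k\|&\lesssim\sqrt{\epsilon\alpha_k}\,|h_{k-1}|_{k-1}+\epsilon\alpha_k,\\
\|(J_k-T)h\|&\lesssim\sqrt{\epsilon\alpha_k}\,|h|_k,\\
\|(J_k-J_{k-1})h\|&\lesssim\sqrt{\alpha_k}\,(\|h_{k-1}\|+\alpha_k^\gamma)\,|h|_k,\\
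\|M_k-M_{k-1}\|+\|\Pi_k-\Pi_{k-1}\|&\lesssim\|h_{k-1}\|+\alpha_k^{1/2+\gamma}.
\end{aligned} \tag{12}$$

Subtract $1-\theta_{k-1}$ times (4) at index $k-1$ from (4) at index $k$, and test with $h_k$:
$$\begin{aligned}
\alpha_k\|h_k\|^2+\langle M_kJ_kh_k,J_kh_k\rangle={}&-\big\langle M_k\Delta_k+(M_k-(1-\theta_{k-1})M_{k-1})\ell_{k-1},\,J_kh_k\big\rangle\\
&-(1-\theta_{k-1})\big\langle M_{k-1}\ell_{k-1},\,(J_k-J_{k-1})h_k\big\rangle.
\end{aligned}$$
For small $\epsilon$, the left side is $\gtrsim\alpha_k|h_k|_k^2$. Estimating the right side by (9) and (12), we obtain
$$|h_k|_k\lesssim\sqrt\epsilon\,|h_{k-1}|_{k-1}+\epsilon\sqrt{\alpha_k}+\eta_k(\theta_{k-1}+\alpha_k^\gamma)\lesssim\sqrt\epsilon\,|h_{k-1}|_{k-1}+\epsilon\alpha_k^\lambda.$$
Fixing $K'$ large and then $\epsilon$ small gives the first part of (11) at $k+1$. Hence $\|h_k\|^p+\|h_{k-1}\|^p\lesssim\epsilon\alpha_k^{1/2+\gamma}$, and Lemma 1 gives (7) at $k+1$.

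If $j\ge1$, then $p\ge4$, and (9) shows $\|d_{k+1}\|+\|d_k\|\lesssim\epsilon\alpha_k^{1/2+\gamma}$. If $j=0$, then (6) and (12) give
$$\|d_{k+1}-d_k\|\lesssim\|J_kh_k+\Delta_k\|+\|\Pi_k-\Pi_{k-1}\|\,\|\ell_{k-1}\|+\epsilon\alpha_k+\|h_k\|^2+\|h_{k-1}\|^2\lesssim\epsilon\alpha_k^{1/2+\gamma}.$$
In both cases the second part of (11) holds at $k+1$ for small $\epsilon$. ∎

**Remark 2.** Fix $\epsilon$. In case (i), a geometric sequence gives $k_*=O(\log(1/\delta))$. In case (ii), one may take $\alpha_k=\alpha_0(1+k/k_1)^{-1/\gamma}$, which is admissible for large $k_1$. This gives
$$k_*=O\big(\delta^{-2\gamma/(1+2\mu)}\big). \tag{13}$$

## 3 Lower bounds

The idea is as follows. A step of length $t$ can leave a state defect $t^p$. This defect perturbs the Jacobian and can cause a next step of length $t^p\alpha^{\mu-1/2}$. The steps therefore grow once $t$ exceeds $\alpha^{\mu+\gamma}$. On the other hand, lowering $\alpha$ by the fraction $\theta$ forces a step of length $\theta\alpha^\mu$. We now construct a model that realizes this feedback.

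### 3.1 A model with linear reduced operator

For $n\ge1$ let $\sigma_n=2^{-n}$ and $f_n=\sigma_n^{1/2}$, so that $\|f\|_{\ell^2}=1$. Let $D=\operatorname{diag}(\sigma_n)$. Take
$$X=Y=(\ell^2)^3,\qquad V=W^*=\mathbb R\times Y,\qquad T=\operatorname{diag}(D,D^6,D).$$
For $x=(x^{(1)},x^{(2)},x^{(3)})$ and $u=(v,w)$, define
$$A(x,u)=\Big(\varphi(r),\ w-Tx-r\,(x^{(2)},0,f)\Big),\qquad r=Q(x)-v,\qquad C(u)=w, \tag{14}$$
where $\varphi(r)=r+e^r-1$ and
$$Q(x)=\|\xi(x)\|^2,\qquad \xi(x)=\big((x^{(1)}-b)_+,\,x^{(2)},\,x^{(3)}\big). \tag{15}$$
The positive part is taken componentwise, and $b\in\ell^2$ will be chosen later. The gradient $2\xi$ of $Q$ is Lipschitz, and
$$Q(\tilde x)-Q(x)-Q'(x)(\tilde x-x)\ge\|\xi(\tilde x)-\xi(x)\|^2. \tag{16}$$

We start at $z_0=0$ and use exact data for $x^\dagger=(a,0,0)$. For fixed $\epsilon_0\in(0,1]$ and $\nu\in(0,1/p)$ we require
$$\|a\|\le1,\qquad a_n\ge\epsilon_0\sigma_n^\nu,\qquad a_n/\sigma_n\text{ nondecreasing in }n,\qquad 0\le b\le a. \tag{17}$$
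For $0<m\le\frac12$, let $a[m]$ denote the entry $a_n$ with $m\le\sigma_n<2m$.

The operator $A_u$ is block triangular and $\varphi'\ge1$. So $A_u$ is invertible everywhere, and Assumption 1 holds with $R=1$ and an absolute constant $L$. Moreover,
$$S(x)=(Q(x),Tx),\qquad F(x)=Tx,\qquad J(z)h=Th+r\,(h^{(2)},0,0).$$
Thus $F$ is linear, compact and injective. Since $-r$ is the first component of $u-S(x)$, the operator $E(x,d)$ does not depend on $x$. Hence Assumption 3 holds too.

We compute one step. Let $r_k$ and $\hat r_k$ be the values of $r$ at $(x_k,u_k)$ and $(x_k,\hat u_k)$, and put
$$\beta_k^2=(1+\rho^{-1})\alpha_k,\qquad m_k=\max\{|r_k|,\beta_k\},\qquad \tau_k=\|x_k^{(2)}\|.$$
We drop the index $k$ on $r_k,\beta_k,m_k,\tau_k$ when discussing a single step. The Newton map of $\varphi$ is
$$N(r)=\frac{1+(r-1)e^r}{1+e^r}.$$
It satisfies $0\le N(r)\le|r|$ on $\mathbb R$. On $[0,\infty)$ it is increasing and $N(r)\gtrsim\min\{r,r^2\}$.

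In (2), replace $v$ by $s=Q(x_k)+Q'(x_k)(x-x_k)-v$ and minimize over $w$. Up to a constant factor, what remains is
$$\Omega(s-N(r))^2+\|Dx^{(1)}+rx^{(2)}-\tilde y\|^2+\|D^6x^{(2)}\|^2+\|Dx^{(3)}+sf\|^2+\beta^2\|x\|^2,$$
where $\tilde y=Da+(r-s)x_k^{(2)}$ and $\Omega=(1+\rho)\varphi'(r)^2\ge1$. For $\rho=\infty$, the first term is the constraint $s=N(r)$.

Let $s_k$ be the minimizing value of $s$, and evaluate $\tilde y$ there. With $\vartheta_n=\beta^2/(\beta^2+\sigma_n^{12})$ and $\Lambda_n=\sigma_n^2+\vartheta_nr^2+\beta^2$, the new iterate is
$$x^{(1)}_{k+1,n}=\frac{\sigma_n\tilde y_n}{\Lambda_n},\qquad x^{(2)}_{k+1,n}=\frac{\vartheta_nr\,\tilde y_n}{\Lambda_n},\qquad x^{(3)}_{k+1,n}=-\frac{\sigma_n^{3/2}s_k}{\sigma_n^2+\beta^2}. \tag{18}$$
The new defect is given by
$$\hat r_{k+1}=s_k+Q(x_{k+1})-Q(x_k)-Q'(x_k)h_k,\qquad r_{k+1}=N^j(\hat r_{k+1}), \tag{19}$$
where $N^j$ is the $j$-fold iterate. These formulas and the next lemma do not use the particular form of $Q$.

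**Lemma 2.** *Let $\beta\le2^{-30}$, and write $r_-=\max\{-r,0\}$.*

*(a) We have $s_k\ge-\tau^2r_--\beta\tau$. If $\tau\le1$, then $\|\tilde y-Da\|\le3m\tau$.*

*(b) If $\tau\le1$ and $m\le\beta^{1/5}$, then*
$$\|x_{k+1}^{(1)}-a\|\ge\frac{a[m]}9-3\tau,\qquad \|x_{k+1}^{(2)}\|\ge\frac{|r|}{12m}\,(a[m]-3\tau).$$

*(c) If $r>\beta^{1/5}$, then $\|x_{k+1}^{(3)}\|\ge c\,\beta^{-1/10}\max\{1,r\}-\sqrt\beta\,\tau$, with an absolute constant $c>0$.*

*Proof.* Let $\omega_n=\beta^2/\Lambda_n$. Minimizing over $x$ for fixed $s$ leaves
$$\Omega(s-N(r))^2+\psi_0s^2+\sum_n\omega_n\tilde y_n^2,\qquad 0\le\psi_0\le\|f\|^2=1.$$
Hence, for finite $\rho$,
$$s_k=\frac{\Omega N(r)+\psi_1r+\chi}{\Omega+\psi_0+\psi_1},\qquad \psi_1=\sum_n\omega_n\big(x^{(2)}_{k,n}\big)^2,\qquad \chi=\sum_n\omega_n\sigma_na_nx^{(2)}_{k,n}.$$
Since $\omega_n\le1$ and $\omega_n\sigma_n\le\beta/2$, we have $\psi_1\le\tau^2$ and $|\chi|\le\beta\tau$. Using $0\le N(r)\le|r|$, we find
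$$-\tau^2r_--\beta\tau\le s_k,\qquad |s_k|\le|r|+\beta\tau,\qquad s_k\ge\tfrac12N(r)-\beta\tau\quad\text{if }r\ge0.$$
These bounds also hold for $\rho=\infty$. The first two give (a).

For (b), take $n$ with $m\le\sigma_n<2m$. Then $\sigma_n^6\le64\beta^{6/5}\le\beta$, so $\vartheta_n\ge\frac12$ and $\frac98\sigma_n^2\le\Lambda_n\le3\sigma_n^2$. By (a), $|\tilde y_n/\sigma_n-a_n|\le3\tau$. Both claims now follow from (18).

For (c), the component with $\beta\le\sigma_n<2\beta$ shows that $\|x^{(3)}_{k+1}\|\ge|s_k|/(3\sqrt\beta)$. Combine this with the third bound on $s_k$ and with $N(r)\gtrsim\beta^{2/5}\max\{1,r\}$. ∎

### 3.2 Divergence

Write $\xi_k=\xi(x_k)$ and $\zeta_k=(x_k^{(2)},x_k^{(3)})$, so that $\|\zeta_k\|\le\min\{\|\xi_k\|,\|e_k\|\}$. When $\hat r_k>0$, put $t_k=(8\hat r_k)^{1/2}$. We first show that a sufficiently large defect keeps growing.

**Lemma 3.** *There are constants $K_0=K_0(j)$ and $\bar\beta=\bar\beta(j,\nu,\epsilon_0)>0$ with the following property. If $\beta_k\le\bar\beta$, $\hat r_k>0$ and*
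$$\|\xi_k\|\le t_k,\qquad t_k^{p-1}a[\beta_k]\ge K_0\beta_k, \tag{20}$$
*then $\hat r_{k+1}>0$ and*
$$2t_k\le\|\zeta_{k+1}\|\le\|\xi_{k+1}\|\le t_{k+1},\qquad \|e_{k+1}\|\ge\frac{\epsilon_0}{24}\min\{1,m_k\}^\nu. \tag{21}$$

*Proof.* Write $t=t_k$. Then $\tau\le t$ and $r=N^j(t^2/8)\ge c_2\min\{t^2,t^p\}$ for some $c_2=c_2(j)\in(0,1]$. Set $K_0=48/c_2$. We take $\bar\beta\le2^{-30}$ and decrease it as needed.

Suppose first that $r>\beta^{1/5}$. Since $t\le\max\{1,r\}/c_2$, Lemma 2(c) gives $\|\zeta_{k+1}\|\ge\max\{1,2t\}$ for small $\bar\beta$. This also proves the bound for $e_{k+1}$.

Suppose next that $r\le\beta^{1/5}$. For small $\bar\beta$ we have $t\le1$, and hence $t\le(m/c_2)^{1/p}$. Because $\nu<1/p$, a further decrease of $\bar\beta$ gives
$$t\le\epsilon_0m^\nu/48\le a[m]/48.$$
Lemma 2(b) now yields $\|e_{k+1}\|\ge a[m]/24$ and $\|\zeta_{k+1}\|\ge r\,a[m]/(24m)$. If $r\ge\beta$, the last expression equals $a[m]/24\ge2t$. If $r<\beta$, it is at least $c_2t^pa[\beta]/(24\beta)\ge2t$, by (20).

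In both cases $\|\xi_{k+1}\|\ge2t\ge2\|\xi_k\|$. Also $t\ge\min\{1,K_0\beta\}\ge4\beta$, by (20) and $a[\beta]\le1$. From (16), (19) and Lemma 2(a),
$$\hat r_{k+1}\ge\tfrac14\|\xi_{k+1}\|^2-\beta t\ge\tfrac18\|\xi_{k+1}\|^2. \qquad ∎$$

A single overly fast decrease of $\alpha_k$ starts this growth. Let $a^\beta=(D^2+\beta^2)^{-1}D^2a$ denote the Tikhonov approximation of $a$.

**Lemma 4.** *Suppose that, for some index $k$,*
$$\beta_k\le\bar\beta,\qquad (\theta_k/16)^{p-1}\,a[\beta_k]^p\ge2K_0\beta_k, \tag{22}$$
*and choose $b=a^{\beta_k}$. Then $x_{i+1}=(a^{\beta_i},0,0)$ for $i\le k+1$, and (21) holds at every index $i\ge k+2$.*

*Proof.* If $r_i=0$ and $\xi_i=0$, then $s_i=0$. Formulas (18) and (19) give $x_{i+1}=(a^{\beta_i},0,0)$ and $\hat r_{i+1}=\|\xi_{i+1}\|^2$. For $i\le k$ we have $a^{\beta_i}\le b$ componentwise. By induction, $r_i=0$ and $\xi_i=0$ for all $i\le k+1$.

For the next step, the component with $\beta_k\le\sigma_n<2\beta_k$ gives
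$$t_{k+2}\ge\|\xi_{k+2}\|=\|a^{\beta_{k+1}}-a^{\beta_k}\|\ge\frac{\theta_k\beta_k^2}{4\sigma_n^2}\,a_n\ge\frac{\theta_k}{16}\,a[\beta_k].$$
The monotonicity in (17) implies $a[\beta_i]/\beta_i\ge a[\beta_k]/(2\beta_k)$ for $i\ge k$. So (22) gives (20) at index $k+2$, and Lemma 3 carries (20) to every later index. ∎

**Proposition 2.** *Let $0\le\mu<\mu_j$, and let $(\alpha_k)$ be admissible with $\sup_k\theta_k\alpha_k^{-\gamma}=\infty$. For every $\epsilon>0$ there are $a$ and $b$ such that problem (14), (15) satisfies Assumptions 1–3, with $R=1$ and an absolute constant $L$, and the iterates for exact data satisfy*
$$\|x_k\|\to\infty,\qquad \inf_k\|x_k-x^\dagger\|>0.$$
*In particular, no stopping rule makes the iteration a regularization method for this problem.*

*Proof.* Since $0\le b\le a$ and $\|a\|\le1$, we have $\|z_0-z^\dagger\|\le3\|a\|$.

For $\mu>0$, take $\nu=2\mu$ and
$$a_n=\epsilon_0\sigma_n^{2\mu}. \tag{23}$$
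Splitting the sum at $\sigma_n^2=\alpha$ gives
$$B(\alpha)^2=\epsilon_0^2\sum_n\frac{\alpha\sigma_n^{4\mu}}{\sigma_n^2+\alpha}\le c_\mu\epsilon_0^2\alpha^{2\mu},$$
an estimate valid for all $0<\mu<\frac12$. Thus (17) and Assumption 2 hold for small $\epsilon_0$. Since $a[\beta_k]\ge\epsilon_0\beta_k^{2\mu}$, condition (22) follows from
$$\beta_k\le\bar\beta,\qquad \theta_k\ge\Theta_0\alpha_k^\gamma, \tag{24}$$
with a constant $\Theta_0=\Theta_0(j,\mu,\rho,\epsilon_0)$. By hypothesis, some $k$ satisfies (24).

For $\mu=0$, take $\nu=1/(2p)$. Pick $k$ satisfying (24), and then set
$$a_n=\epsilon_0\big(\sigma_n^\nu+\mathbf 1_{\{\sigma_n<2\beta_k\}}\,\sigma_n/\beta_k\big).$$
The ratio $\|a\|/\epsilon_0$ is bounded independently of $k$, so (17) and Assumption 2 hold for small $\epsilon_0$. Since $a[\beta_k]\ge\epsilon_0$, condition (22) holds as well.

In both cases Lemma 4 applies. The iterates up to $x_{k+2}$ differ from $x^\dagger$. From index $k+3$ on, $\|\zeta_i\|$ is positive and at least doubles in each step. The last assertion follows because $y^\delta=y$ is allowed for every $\delta$. ∎

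**Remark 3.** Local convergence also fails at one fixed solution of one fixed problem. Take the $\ell^2$ direct sum of the problems for $\epsilon=2^{-i}$, $i\ge1$. It satisfies Assumptions 1 and 3, its reduced operator is linear and injective, and the iteration decouples. Start at zero in the $i$-th summand and at the solution in all others. These starting points satisfy Assumption 2 with $\epsilon=2^{-i}$, and each leads to divergence.

### 3.3 Comparison of iteration numbers

For $a$ as in (23) and $0<\mu<\frac12$, splitting the sums at $\sigma_n=\beta$ gives
$$\|a-a^\beta\|\asymp\min\{1,\beta\}^{2\mu},\qquad \|D(a-a^\beta)\|\asymp\min\{1,\beta\}^{1+2\mu}. \tag{25}$$
Since $F$ is linear, the reduced iterates are Tikhonov approximations. With geometric parameters their error decays geometrically. The all-at-once method is exponentially slower in the worst case.

**Proposition 3.** *Let $0<\mu<\mu_j$ and $\epsilon>0$, and take $a$ as in (23) with $\epsilon_0$ so small that (17) and Assumption 2 hold. There is $c>0$ such that, for every admissible sequence, some $b$ with $0\le b\le a$ gives*
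$$\|x_l-x^\dagger\|\ge c\,(1+l)^{-\mu/\gamma}\qquad\text{for all }l\ge0.$$
*Hence the order (13) cannot be improved while retaining the rate (10), even if the sequence and the stopping index depend on $\delta$.*

*Proof.* Let $k$ be the first index satisfying (24), and let $b=a^{\beta_k}$. If there is none, put $k=\infty$ and $b=a$. In that case the first paragraph of the proof of Lemma 4 applies to all steps.

For $i<k$, the failure of (24) gives
$$\alpha_{i+1}^{-\gamma}-\alpha_i^{-\gamma}\le C_\alpha^\gamma\,\theta_i\alpha_i^{-\gamma}\lesssim1.$$
Thus $\alpha_i\gtrsim(1+i)^{-1/\gamma}$ for $i\le k+1$. By Lemma 4 and (25), this proves the claim for $l\le k+2$.

For $l\ge k+3$ it suffices to show $\|e_l\|\gtrsim\beta_k^{2\mu}$. If $m_{l-1}\ge\beta_k/(10C_\alpha)$, this follows from (21).

Otherwise $l-2\ge k+2$, because $\beta_{k+2}\ge\beta_k/C_\alpha$. By (21) and the monotonicity of $N$, we have $0\le r_{l-2}\le r_{l-1}$. Therefore $m_{l-2}\le\beta_k/10$. Also by (21),
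$$\|e_l\|\ge\|\xi_{l-1}\|\ge\|\xi_{l-2}\|\ge\tau_{l-2}.$$
Take $n$ with $\beta_k\le\sigma_n<2\beta_k$, so that $a_n\ge\epsilon_0\beta_k^{2\mu}$ and $b_n\le\frac45a_n$. If $\tau_{l-2}\ge a_n/30$, we are done. If not, Lemma 2(a) at index $l-2$ gives $\tilde y_n\ge\frac{29}{30}\sigma_na_n$, while $\Lambda_n\le1.02\,\sigma_n^2$. By (18), $x^{(1)}_{l-1,n}\ge\frac9{10}a_n$. Hence $\|\xi_{l-1}\|\ge a_n/10$, as required.

Finally, the bound shows that an error $O(\delta^{2\mu/(1+2\mu)})$ requires at least a constant multiple of $\delta^{-2\gamma/(1+2\mu)}$ steps. ∎

**Remark 4.** The proof is a resisting oracle argument in the sense of [14], and it also covers adaptive choices. Suppose a deterministic rule produces an admissible sequence, selecting $\alpha_i$ from $\delta$, the data, and the values and first derivatives of $A$ and $C$ at $z_0,\dots,z_i$. Run it with $b=a$ to find $k$. Changing $b$ to $a^{\beta_k}$ leaves this information unchanged up to $z_{k+1}$. The rule therefore selects the same $\alpha_0,\dots,\alpha_{k+1}$, and the bound holds as before.

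## 4 Further remarks on the two formulations

### 4.1 Analytic models

The function (15) is not twice differentiable. This was useful for obtaining the exact exponent, but the threshold $\mu_j$ persists for analytic models.

**Proposition 4.** *Let $0<\mu<\mu_j$. Consider the real analytic model (14) with $Q(x)=\|x\|^2$, with $z_0=0$ and exact data for $a$ as in (23), $\|a\|\le1$. Then no admissible sequence gives geometric convergence:*
$$\limsup_{k\to\infty}\|x_k-x^\dagger\|^{1/k}\ge1.$$

*Proof.* Suppose the upper limit is $\kappa<1$. Then $\tau_k\le\|e_k\|\to0$. Here (19) reads $\hat r_{k+1}=s_k+\|h_k\|^2$, so Lemma 2(a) gives, for large $k$,
$$(r_{k+1})_-\le(s_k)_-\le\tau_k^2(r_k)_-+\beta_k\tau_k.$$
It follows that $(r_k)_-/\beta_k\to0$, and that eventually $s_k\ge-\beta_k$. Lemma 2(c) excludes $r_k>\beta_k^{1/5}$ for large $k$. So Lemma 2(b) applies and gives
$$m_k^{2\mu}\lesssim\|e_k\|+\|e_{k+1}\|.$$
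Since $m_k\ge\beta_0C_\alpha^{-k/2}$, this shows $\kappa>0$.

For large $k$, either $\|h_k\|^2\le2\beta_k$ or $\hat r_{k+1}\ge\|h_k\|^2/2$. In both cases $\|h_k\|^p\lesssim m_{k+1}$. Therefore
$$\limsup_k\|h_k\|^{1/k}\le\kappa^{1/(2p\mu)}<\kappa.$$
This contradicts $\|e_k\|\le\sum_{i\ge k}\|h_i\|$. ∎

### 4.2 A posteriori choice of the regularization parameters

Let $j=0$ and $\rho<\infty$. The inexact Newton rule of [7] need not produce a monotone sequence, so Section 3 does not cover it. It either resets the iterate to $z_0$ or chooses $\alpha_k$ so that the predicted misfit, the sum of the first two terms in (2), lies between two fixed fractions of the current misfit
$$\rho\|A(z_k)\|^2+\|C(u_k)-y^\delta\|^2.$$
This rule can be slow for every $\mu\in(0,\frac12)$. The cause resembles the Maratos effect in constrained optimization [16].

**Proposition 5.** *Let $0<\mu<\frac12$, $X=Y=\ell^2$ and*
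$$A(x,(v,w))=(\|x\|^2-v,\ w-Dx),\qquad C(v,w)=w,$$
*so that $F=D$. Use $z_0=0$ and exact data for $x^\dagger=a$ as in (23). Every run of the above rule satisfies*
$$\|x_k-x^\dagger\|\ge c\,(1+k)^{-4\mu/(1-2\mu)},$$
*where $c>0$ depends only on $\mu,\epsilon_0,\rho$ and the lower fraction. Reducing the misfit to $O(\delta^2)$ takes at least a constant multiple of $\delta^{-(1-2\mu)/(2+4\mu)}$ steps.*

*Proof.* Constants may now depend on the lower fraction. Counting from the last reset, we may assume that none occurs.

Each step gives $x_{i+1}=a^{\beta_i}$ and $\|x_{i+1}\|^2-v_{i+1}=\|h_i\|^2$. The predicted misfit is $\frac\rho{1+\rho}\|De_{i+1}\|^2$. The current misfit is $\|De_0\|^2$ for $i=0$, and
$$\rho\|h_{i-1}\|^4+\tfrac\rho{1+\rho}\|De_i\|^2\qquad\text{for }i\ge1.$$
Put $\kappa=(1-2\mu)/(4\mu)$. By (25), $\|De_i\|\asymp\|e_i\|^{2+2\kappa}$. The lower inequality in the rule therefore gives a constant $c_3$ with
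$$\|e_i\|\le c_3\|e_{i+1}\|\quad(i\ge0),\qquad \|h_{i-1}\|\le c_3\|e_{i+1}\|^{1+\kappa}\quad(i\ge1).$$

Fix $k\ge1$ and set $\bar e_i=\max_{i\le l\le k}\|e_l\|$. For $1\le i<k$ we have $\bar e_{i-1}\le\bar e_i(1+c_3\bar e_i^{\,\kappa})$. Bernoulli's inequality turns this into $\bar e_i^{\,-\kappa}\le\bar e_{i-1}^{\,-\kappa}+\kappa c_3$. Summation gives
$$\bar e_{k-1}^{\,-\kappa}\le\|a\|^{-\kappa}+\kappa c_3k.$$
Since $\bar e_{k-1}\lesssim\|e_k\|$, the error bound follows. A misfit $O(\delta^2)$ forces $\|e_k\|=O(\delta^{2\mu/(1+2\mu)})$, which gives the last claim. ∎

Applied to the reduced equation $Dx=y$, the same rule lowers the misfit by a fixed factor in every step.

## 5 Conclusions and outlook

For the all-at-once IRGNM with $j=0$ and a priori parameters, the cone condition on the whole system can be replaced by the reduced one when $\mu\ge\frac14$, with no loss in the rate or in the order of the step count. For $0<\mu<\frac14$, avoiding the nonlinear model solves raises the worst-case step count from logarithmic to polynomial.

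Without a source condition, the sequences that guarantee local convergence under Assumptions 1–3 are exactly those with $\alpha_k-\alpha_{k+1}=O(\alpha_k^{3/2})$. They cannot decay faster than $k^{-2}$. No fixed number of state corrections removes the threshold.

The counterexamples are constructed in sequence spaces. We have not shown that a particular PDE model exhibits this instability. Versions that also penalize the state, line search globalizations and Banach space settings remain to be studied.

## References

[1] A. B. Bakushinskii, The problem of the convergence of the iteratively regularized Gauss-Newton method, *Comput. Math. Math. Phys.* 32 (1992), 1353–1359.

[2] B. Blaschke, A. Neubauer and O. Scherzer, On convergence rates for the iteratively regularized Gauss-Newton method, *IMA J. Numer. Anal.* 17 (1997), 421–436.

[3] M. Bonazzoli, H. Haddar and T. A. Vu, On the convergence analysis of one-shot inversion methods, arXiv:2404.07526.

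[4] M. Burger and W. Mühlhuber, Iterative regularization of parameter identification problems by sequential quadratic programming methods, *Inverse Problems* 18 (2002).

[5] M. Hanke, A. Neubauer and O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.* 72 (1995), 21–37.

[6] T. Hohage and F. Werner, Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data, arXiv:1105.2690.

[7] B. Kaltenbacher, Regularization based on all-at-once formulations for inverse problems, *SIAM J. Numer. Anal.* 54 (2016); arXiv:1603.05332.

[8] B. Kaltenbacher, Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

[9] B. Kaltenbacher, Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704.

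[10] B. Kaltenbacher and B. Hofmann, Convergence rates for the iteratively regularized Gauss-Newton method in Banach spaces, *Inverse Problems* 26 (2010), 035007.

[11] B. Kaltenbacher, A. Kirchner and B. Vexler, Goal oriented adaptivity in the IRGNM for parameter identification in PDEs II: all-at-once formulations, *Inverse Problems* 30 (2014); arXiv:1310.6576.

[12] B. Kaltenbacher, T. T. N. Nguyen and O. Scherzer, The tangential cone condition for some coefficient identification model problems in parabolic PDEs, arXiv:1908.01239.

[13] B. Kaltenbacher and M. L. Previatti de Souza, Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space, arXiv:1707.07589.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] T. T. N. Nguyen, Bi-level iterative regularization for inverse problems in nonlinear PDEs, *Inverse Problems* 40 (2024).

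[16] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[17] R. Stück, M. Burger and T. Hohage, The iteratively regularized Gauß-Newton method with convex constraints and applications in 4Pi-microscopy, arXiv:1106.5812.
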